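\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb, cite}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Mem}{\mathcal{M}}
\newcommand{\Class}{\mathbb{A}}
\newcommand{\Select}{\operatorname{Select}}

\begin{document}

\title{\huge Tight Memory Bounds for Deterministically Solving Linear Equations over Anonymous Networks with Membership Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much memory anonymous deterministic agents need to solve a positive definite system of linear equations in the network model of Lu and Tang, where agents may join and leave forever. We assume that the participants of each interaction are ordered and that three bounds are known: there are at most $M$ members at a time, information reaches everyone within $T$ asynchronous rounds, and at most $C$ agents join in any $T$ rounds. For $n$ unknowns and integer data of magnitude at most $2^b$, we prove that $\Theta(C+\log T+n^2(b+\log M))$ bits per agent are necessary and sufficient to find the exact solution and terminate, provided that $M\ge11$, $T\ge2$, $C\le T$, and $2^b\ge n^2$. The term linear in $C$ persists for algorithms that never terminate and only approximate the average of three bits with error below $1/6$, even if the initial members never leave. Thus, no fixed amount of memory copes with all membership dynamics, even among eleven agents. The bound is attained by a new algorithm, {\em Remote Pooling}, which finishes in $O(M^2T)$ rounds.
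\end{abstract}

\section{Introduction}\label{sec:intr}

\IEEEPARstart{M}{any} tasks in multi-agent systems reduce to a linear system whose coefficients are scattered among the agents. Each of $N$ agents observes a symmetric positive definite matrix $P_i\in\mathbb{R}^{n\times n}$ and a vector $q_i\in\mathbb{R}^n$, and everyone needs the solution $z$ of
\begin{align}
\Bigl(\sum_{i=1}^NP_i\Bigr)z=\sum_{i=1}^Nq_i.\label{eq:prob}
\end{align}
Least-squares sensor fusion has this form \cite{XBL}, and so does average consensus, for which $n=1$ and $P_i=1$.

Lu and Tang \cite{LT} posed \eqref{eq:prob} over a network with membership dynamics. Agents arrive with empty memories and depart after a last interaction, in an order they do not control. One of the stated design goals is a small memory. Their algorithm, {\em Subset Equalizing} (SE), is deterministic, uses no identifiers, and stores $O(n^2)$ real numbers. It converges on connected networks if its weights remain uniformly positive definite, which they verify when the membership eventually stops changing. Arrivals divide the weights, however, so unending turnover can push them below any fixed precision. This raises the question of whether the difficulty belongs to SE or to the problem itself.

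For fixed membership, anonymous computation is well understood. Averaging is possible on static graphs \cite{HOT} and on dynamic ones, in linear time \cite{DV1} or with polynomial memory \cite{DV2}. With distinguished agents, counting needs only logarithmic working memory \cite{KM, Load}. Memory lower bounds in this setting come from detecting termination \cite{PD} or from the number of possible answers \cite{BDV}. For open networks, previous work analyzes gossip under random arrivals \cite{HM}, bounds the error in tracking a moving average \cite{GH}, and computes averages once the membership settles \cite{HD}. Quantized averages can also be found under continuing turnover when the topologies recur in a suitably connected way \cite{HJR}. To our knowledge, no earlier result shows that turnover itself costs memory when the population and the data stay bounded.

In this paper, we determine that cost up to a constant factor. Section~\ref{sec:model} recalls the model of \cite{LT} and defines the algorithms considered, which are deterministic and anonymous but otherwise arbitrary. Section~\ref{sec:conn} introduces two parameters: the number $T$ of asynchronous rounds in which information reaches everyone, and the number $C$ of arrivals in $T$ rounds.

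In Section~\ref{sec:RP}, we construct {\em Remote Pooling} (RP). Given $T$ and $C$, and an order on the participants of each interaction, RP solves \eqref{eq:prob} exactly in polynomially many rounds. It never divides a weight, so it needs no uniform positive definiteness. With $M$ agents and integer data of magnitude at most $2^b$, the number of bits it stores is of order
\begin{align}
C+\log T+n^2(b+\log M).\label{eq:order}
\end{align}

In Section~\ref{sec:lower}, we prove that no terminating algorithm does better when $M\ge11$, $T\ge2$, $C\le T$, and $2^b\ge n^2$. The main step concerns the term $C$ and requires neither termination nor exactness. For fixed $N$ and $M\ge2N+5$, an algorithm with $o(\min\{C,T\})$ bits can learn which observations were made, but in the worst case nothing about how many agents made each.

Several ingredients have precedents. Our rounds are given by Lamport's clocks \cite{Lamport}. The addresses in RP use the splitting idea of credit recovery \cite{Mattern}, interval tree clocks \cite{ITC}, and the protocols of Langberg, Schwartz, and Bruck \cite{LSB}, who also give lower bounds for broadcasting and labeling in anonymous directed networks. Keeping groups of agents in identical states goes back to Angluin \cite{Angluin}. A collapse to the set of inputs is known for weakly fair message passing, where more memory does not help \cite{AAER}. Finally, Lemma~\ref{lem:trace} adapts the cut-and-paste argument for the greater-than function \cite{KN}.

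Section~\ref{sec:conc} concludes the paper, and the Appendix contains the proofs. Logarithms are to base $2$, $e_1,\ldots,e_n$ is the standard basis of $\mathbb{R}^n$, and $|\cdot|$ is the size of a set or the length of a word. Constants in $O$, $\Omega$, and $\Theta$ are absolute unless stated otherwise.

\section{Network Modeling and Problem Formulation}\label{sec:model}

Following \cite{LT}, consider $M\ge2$ agents that behave as follows:
\begin{enumerate}
\renewcommand{\theenumi}{A\arabic{enumi}}
\item At time $0$, some $N\ge1$ agents are {\em members}. Each of them makes one observation $(P_i,q_i)$. No other observations are ever made.
\item At each time $k\ge1$, one {\em action} takes place. Its {\em participants} form three disjoint sets: non-members $\mathcal{J}(k)$ who join, members $\mathcal{I}(k)\ne\emptyset$ who stay, and members $\mathcal{L}(k)$ who leave. We call them {\em joiners}, {\em stayers}, and {\em leavers}.
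\item The participants exchange information, after which the leavers lose their memories.
\item The participants of each action come in an arbitrary order.\label{enu:order}
\end{enumerate}
Let $\A$ denote the initial membership together with the infinite sequence of actions, and let $\Mem(k)$ be the set of members after time $k$. An agent that rejoins counts as a new member. We call $\A$ {\em pairwise} if no action has more than two participants.

\begin{remark}
Item~\ref{enu:order} is an addition to the model of \cite{LT}. For two participants, it is the usual distinction between the initiator and the responder of a gossip. RP uses this order. The lower bounds allow its use and therefore also cover algorithms that ignore it, such as SE.
\end{remark}

An {\em $s$-bit algorithm} has a set of at most $2^s$ states and consists of three maps:
\begin{enumerate}
\renewcommand{\theenumi}{B\arabic{enumi}}
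\item An initialization, which turns an observation into a state.
\item An update rule, which takes the ordered list of the participants' roles and states (joiners have no state) and returns new states for the joiners and stayers. All other members keep their states.
\item An output map, which turns a state into an estimate of $z$ or the symbol $\bot$, meaning ``no answer yet.''
\end{enumerate}
These maps may depend on the parameters $M,T,C,n,b$. They have no access to the agents' labels, the time $k$, or random bits. Only the memory kept between actions is counted.

To count bits, we take the entries of $P_i$ and $q_i$ to be integers of magnitude at most $2^b$, where $b\ge1$ is an integer.

\begin{definition}\label{def:solve}
An algorithm {\em solves \eqref{eq:prob} with termination} on a class of sequences if, for every $\A$ in the class and all observations, every output is $\bot$ or $z$, and from some time on all members output $z$.
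\end{definition}

Thus, a member that outputs a vector knows it to be the answer. Our objective is to find the least $s$ for which such an algorithm exists.

\section{Network Connectivity and Turnover}\label{sec:conn}

The index $k$ orders even those actions that have no influence on each other, and the agents cannot observe it. We therefore also use a time scale that they can observe.

Give each initial member a counter equal to $0$. Let $\lambda(k)$ be one plus the largest counter among the stayers and leavers of action $k$, and let all participants set their counters to $\lambda(k)$. {\em Round $t$} consists of the actions with $\lambda(k)=t$. The actions of any one member lie in strictly increasing rounds. Hence, the actions of a round have disjoint participants, and executing $\A$ round by round gives every member the same sequence of states as before. By induction, every round is finite. Every round is also nonempty, since $\A$ is infinite and each action of round $t+1\ge2$ follows one of round $t$. Let $\Mem[t]$ be the set of members after rounds $1,\ldots,t$ have been executed.

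Suppose member $i$ holds a message at the start of a stretch of actions, and the message is copied to all participants whenever a holder acts. Those who hold it at the end are said to {\em hear from} $i$ during the stretch.

\begin{definition}\label{def:flood}
A sequence $\A$ {\em floods in $B$ steps} if, for all $k\ge0$, everyone in $\Mem(k+B)$ hears from everyone in $\Mem(k)$ during times $k+1,\ldots,k+B$. It {\em floods in $T$ rounds} if, for all $t\ge0$, everyone in $\Mem[t+T]$ hears from everyone in $\Mem[t]$ during rounds $t+1,\ldots,t+T$. Here $B,T\ge1$. The class $\Class(M,T,C)$ consists of the sequences on $M$ agents that flood in $T$ rounds and have at most $C$ joiners in any $T$ consecutive rounds.
\end{definition}

The next lemma relates the two time scales.

\begin{lemma}\label{lem:time}
(a) If $\A$ floods in $B$ steps, then $\A\in\Class(M,2B,2MB(B+1))$, and rounds $1,\ldots,t$ are complete by time $(B+1)t$.

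(b) If $\A\in\Class(M,T,C)$, then $|\Mem[t]|\le M+C$ for all $t$.
\end{lemma}

Connectivity in the sense of \cite{LT} does not by itself make \eqref{eq:prob} solvable. In an example given there, agent~3 repeatedly joins through agent~1 and leaves through agent~2. The network is connected, yet agent~1 never hears from agent~2. On the other hand, Definition~\ref{def:flood} covers every sequence for which \cite{LT} proves exponential convergence:

\begin{proposition}\label{pro:compare}
If $\A$ is uniformly connected and the weights of SE are uniformly positive definite under $\A$, both in the sense of \cite{LT}, then $\A$ floods in $B$ steps for some $B$.
\end{proposition}

\section{Remote Pooling}\label{sec:RP}

Anonymous members can easily agree on the largest observation. They cannot simply add it to a running sum, because they do not know how many copies of it exist. RP keeps an unknown number of copies of the running sum, and it adds an observation only after finding {\em equally many} copies of that observation. We first describe the bookkeeping and then the test for equality.

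{\em Phases.} The rounds are grouped into consecutive {\em phases} of $T$ rounds. We let the members perform local computations at the boundaries between phases. A member actually performs them at its next action, whose round number tells it which boundaries have passed. Some data, including the position in the program, are {\em common}: they change only at boundaries, in the same way for all members, and joiners copy them.

{\em Loads and marks.} Each member holds a {\em load}, which is a matrix-vector pair, and some {\em marks}, which come in a fixed number of kinds and are stored as counts. A joiner starts with zero load and no marks. A leaver adds its load and marks to those of the first stayer of the action. The {\em heir} of a member is the member itself while it is present, and afterwards the heir of that stayer.

{\em Polls.} A {\em poll} takes one phase. At its start, each member may submit a value from an ordered set, with lists compared lexicographically. In every action, the participants share the largest submission they know. By flooding, at the end of the phase everyone knows the largest submission, or knows that there was none. The members that submitted it are the {\em winners}.

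A winner may leave before the poll ends. For this reason, each submitter creates a ticket showing its value, and leavers pass tickets on with their loads. A member keeps only its tickets of largest value, which takes one value and one count. Winning tickets are never dropped. At the end of the poll, each member thus knows of how many winners it is the heir, and it acts on their behalf.

The following procedure is given two nonempty sets of marks, $S$ and $R$, and picks at least one and at most $|S|$ marks of $R$. It has an integer parameter $r\ge1$. It gives some members integer {\em names} and, temporarily, {\em addresses} $(\nu,w)$, where $\nu$ is a name and $w$ is a binary word with $|w|\le r$. An address is {\em full} if $|w|=r$. Joiners start with neither a name nor an address.

\begin{algorithm}[$\Select(S,R)$]\label{alg:select}\ \\
{\em Initialization}: All names are erased.\\
{\em Operation}: For $m=0,1,\ldots$, perform the following two-phase {\em sweep}:
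\begin{enumerate}
\item All address records are erased. Every holder of a mark in $S$ takes the name $0$. Every member with a name $\nu$ takes the address $(\nu,\text{empty word})$.
\item In each action of the first phase, the following is repeated while some participant has an address that is not full and another has no address. The first participant of the former kind changes its address from $(\nu,w)$ to $(\nu,w0)$. The first of the latter kind takes $(\nu,w1)$ and also records it as its {\em birth address}.
\item The second phase is a poll, in which every member that has both an address and a mark in $R$ submits its address. In addition, every action of both phases ends with the participants sharing the largest full address they know.
\item If the poll has winners, each winner picks one of its marks in $R$, and the picked marks are returned.
\item Otherwise, let $(\nu,\pi_1\cdots\pi_r)$ be the largest full address. For $j=1,\ldots,r$, every member with birth address $(\nu,\pi_1\cdots\pi_{j-1}1)$ takes the name $mr+j$.\hfill$\blacksquare$
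\end{enumerate}
\end{algorithm}

Step~5 is what keeps the memory small in a large network. Announcing a single word of $r$ bits gives short names to $r$ more members, apart from any that have left. Naming therefore outruns the arrivals once $r$ is a suitable multiple of $C$.

\begin{lemma}\label{lem:select}
Let $\A\in\Class(M,T,C)$ and $r=3C+1$. Then $\Select(S,R)$ ends within $M+1$ sweeps and returns a set $R'\subset R$ with $1\le|R'|\le|S|$. If instead $\A$ is pairwise and floods in $T$ rounds, and $r=T+1$, it does so in one sweep.
\end{lemma}

RP uses marks called {\em anchors} and {\em parcels}, whose sets we denote by $A$ and $U$. Each anchor stands for one copy of a common matrix-vector pair $a$, and each parcel for one copy of a common pair $u$.

\begin{algorithm}[Remote Pooling]\label{alg:RP}\ \\
{\em Initialization}: Each initial member $i$ takes the load $(P_i,q_i)$ and one anchor, and sets $a\leftarrow0$.\\
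{\em Operation}: At each iteration:
\begin{enumerate}
\item Members with nonzero loads submit them to a poll. If there are none, everyone writes $a=(P,q)$, outputs $P^{-1}q$, and stops. Otherwise, let $u$ be the largest submission. Each winner exchanges the load it submitted for one parcel.
\item $U'\leftarrow\Select(A,U)$.
\item $A'\leftarrow\Select(U',A)$.
\item A poll among the holders of anchors outside $A'$ decides whether $A'=A$.
\item If $A'=A$, the parcels in $U'$ are deleted and $a\leftarrow a+u$. Otherwise, each anchor outside $A'$ is deleted, and its holder adds $a$ to its load.
\item Each remaining parcel is deleted, and its holder adds $u$ to its load.\hfill$\blacksquare$
\end{enumerate}
\end{algorithm}

Members output $\bot$ until they stop. A stopped member keeps only $a$, and anyone who meets it copies its state.

\begin{theorem}\label{thm:upper}
RP with $r=3C+1$ solves \eqref{eq:prob} with termination on $\Class(M,T,C)$. It finishes within $3N(4M+6)T$ rounds and uses $O(C+\log T+n^2(b+\log M))$ bits per member.
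\end{theorem}

The rules of RP refer to $T$ and $C$, but not to $M$ or $N$. Apart from the final solve, they only add, subtract, and compare sums of observations.

\section{Lower Bounds and Optimality}\label{sec:lower}

In this section, we show that each term of \eqref{eq:order} is necessary, beginning with $C$. Fix an arbitrary $s$-bit algorithm. We use three kinds of actions, each with a single stayer, which is listed first. In a {\em split}, it meets one joiner. In a {\em merge}, it meets one leaver, which is said to merge into it. In a {\em solitary} action, it meets nobody.

A {\em script} is a finite sequence of splits and merges that involves only one existing member, its {\em owner}, and members that join during the script. The owner does not leave. We write $\sigma\Rightarrow(\sigma';\omega^m)$ if a script takes its owner from state $\sigma$ to state $\sigma'$ and leaves behind exactly $m$ new members, all in state $\omega$.

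The first lemma says that a member can send out a messenger without being able to tell that it has done so.

\begin{lemma}\label{lem:trace}
For every state $\sigma$, there are states $\sigma'$ and $\omega$ such that both $\sigma\Rightarrow(\sigma';\omega^0)$ and $\sigma\Rightarrow(\sigma';\omega^1)$. Each script has at most $2s+3$ splits and involves at most six members at a time.
\end{lemma}

The point is that the scripts are short. Repeating an action until the states cycle could take exponentially many steps and would give only a logarithmic bound. Instead, picture each split as halving a subinterval of $[0,1)$. For a dyadic number $u$ with $s+1$ digits, $s+1$ splits let one member collect $[0,u)$ while another collects $[u,1)$. The first collector must end in the same state for two numbers $u<v$. If it collects $[0,u)$ and the second collects $[v,1)$, then nothing appears to be missing, although $[u,v)$ has escaped.

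The next lemma hides the {\em number} of messengers.

\begin{lemma}\label{lem:copies}
For every state $\sigma$ and integer $p\ge1$, there are states $\sigma'$ and $\omega$ such that $\sigma\Rightarrow(\sigma';\omega^m)$ for all $m=0,1,\ldots,p$. Each script has at most $p(3s+p+4)$ splits and involves at most $p+6$ members at a time.
\end{lemma}

With these scripts, groups of identical members can hear from one another again and again without revealing their sizes. This leads to our main lower bound.

\begin{theorem}\label{thm:lower}
Let $N\ge1$ and $M\ge2N+5$, and consider any $s$-bit algorithm with
\begin{align}
18N^5(3s+N+4)\le\min\{C,T\}.\label{eq:small}
\end{align}
Take any two lists of at most $N$ observations that contain the same values, with arbitrary positive multiplicities. Then there are two sequences in $\Class(M,T,C)$, one for each list, such that some state occurs at arbitrarily late times in both executions. The sequences are pairwise, they flood in at most $T/2$ steps, and their initial members never leave.
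\end{theorem}

We have not tried to optimize the constants in \eqref{eq:small}. Since the two lists may have the same length, knowing the number of initial members does not help.

\begin{corollary}\label{cor:approx}
Let $N\ge3$ and $M\ge2N+5$, and let $P_i=I$ and $q_i\in\{0,e_1\}$. For every $s$-bit algorithm satisfying \eqref{eq:small}, there are $N$ such observations and an $\A\in\Class(M,T,C)$ for which, at arbitrarily late times, some member outputs either $\bot$ or a vector at distance at least $\frac12-\frac1N$ from $z$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} to the lists in which $e_1$ occurs once and $N-1$ times. Their solutions are at distance $1-\frac2N$.
\end{proof}

For $N=3$ and $M=11$, an asymptotic error below $1/6$ thus requires $\Omega(\min\{C,T\})$ bits. For large $N$, the error approaches that of the constant guess $e_1/2$. The corollary applies to SE under any deterministic rounding to a fixed word length, and equally to any nonlinear replacement for it.

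The other two terms of \eqref{eq:order} are needed even without arrivals.

\begin{proposition}\label{pro:static}
Let $M\ge11$, $T\ge2$, and $2^b\ge n^2$. An $s$-bit algorithm that solves \eqref{eq:prob} with termination on $\Class(M,T,0)$ satisfies $s\ge\frac14n^2(b+\log M)$ and $s>\log T$.
\end{proposition}

\begin{theorem}\label{thm:main}
Let $M\ge11$, $T\ge2$, $0\le C\le T$, and $2^b\ge n^2$. The least $s$ for which an $s$-bit algorithm solves \eqref{eq:prob} with termination on $\Class(M,T,C)$ is
\begin{align*}
\Theta\bigl(C+\log T+n^2(b+\log M)\bigr).
\end{align*}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. Corollary~\ref{cor:approx} with $N=3$ gives $4374(3s+7)>C$. Proposition~\ref{pro:static} gives $s\ge1$, so that $s=\Omega(C)$, and it also gives the other two terms.
\end{proof}

The linear growth does not depend on measuring time in rounds. It also appears on the time scale of \cite{LT}:

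\begin{corollary}\label{cor:steps}
Consider the pairwise sequences on $M\ge11$ agents that flood in $B$ steps. Solving \eqref{eq:prob} with termination on this class requires $\Omega(B)$ bits. It can be done with $O(B+n^2(b+\log M))$ bits in $O(NB^2)$ steps.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:lower} uses nothing about the observations, so it yields a dichotomy for all symmetric functions of at most $N$ symbols from a finite alphabet. Fix $N$, the alphabet, and $M\ge2N+5$, and ask only that the outputs be eventually correct. A function that depends only on which symbols occur needs one bit per symbol, whatever $C$ and $T$ are. Every other function needs memory at least proportional to $\min\{C,T\}$, with a constant depending on $N$, if it can be computed at all.
\end{remark}

\begin{remark}
Anonymity is essential. If the initial members have distinct labels in $\{1,\ldots,M\}$, each load can carry the largest label among its contributors. A poll on labeled loads then has a single winner, whose load can be moved to $a$ directly, and the term $C$ disappears. Random labels do the same at the price of a small probability of error.
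\end{remark}

\section{Conclusion}\label{sec:conc}

We have shown that membership dynamics impose a memory cost on every anonymous deterministic algorithm for \eqref{eq:prob}. When $M\ge11$ and $C\le T$, this cost is linear in the number $C$ of arrivals per flooding time. Under the assumptions of Theorem~\ref{thm:main}, RP has optimal memory up to a constant factor in all five parameters, and it finds the exact solution in polynomially many rounds. We have not determined the optimal memory when the participants of an action are unordered, or when $C$ is much larger than $T$ and large groups may interact.

\appendix

A {\em cut} is a finite set of actions that contains, with each action, all earlier actions of its participants. The actions up to a given time form a cut, and so do those up to a given round. Because every action has a stayer, the following holds for any cuts $K\subset K'$:
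\begin{itemize}
\item[(F)] During $K'\setminus K$, every member present after $K$ is heard from by some member present after $K'$, and every member present after $K'$ hears from some member present after $K$.
\end{itemize}
In particular, flooding in a given number of steps or rounds implies flooding in any larger number. We write $k_t$ for the time of the first action of round $t$ and put $k_0=0$. Note that $k_1=1$ and $k_t<k_{t+1}$.

\section*{Proof of Lemma~\ref{lem:time}}

(a) If $k'>k+B$, a stayer of action $k'$ has heard from a stayer of action $k$ in between, so $\lambda(k')>\lambda(k)$. Hence, rounds $1,\ldots,t$ are complete by time $k_t+B$, and $k_{t+1}\le k_t+B+1$. This gives $k_t+B\le(B+1)t$ for $t\ge1$. It also shows that $2B$ consecutive rounds contain at most $2B(B+1)$ actions, each with at most $M$ joiners.

Since $k_{t+2B+1}>k_t+2B$, the following four cuts are nested: the actions up to round $t$, up to time $k_t+B$, up to time $k_t+2B$, and up to round $t+2B$. Between the second and the third, everyone hears from everyone. By (F), the same holds between the first and the fourth. Thus, $\A$ floods in $2B$ rounds.

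(b) Let $k=k_{t+1}-1$. All actions up to time $k$ lie in rounds at most $t$, so no member of $\Mem[t]$ has left by time $k$.

We claim that every action in a round at most $t-T$ occurs by time $k$. By (F), some member of $\Mem[t-T]$ hears from a stayer of that action. A stayer of action $k_{t+1}$ belongs to $\Mem[t]$ and therefore hears from that member. Hence, a chain of actions leads from the given action to action $k_{t+1}$, in which consecutive actions share a participant and rounds increase. Times increase along such a chain, which proves the claim.

Every member of $\Mem[t]$ therefore belongs to $\Mem(k)$ or joined in one of the rounds $t-T+1,\ldots,t$. There are at most $M+C$ such members.

\section*{Proof of Proposition~\ref{pro:compare}}

We use Theorem~3 of \cite{LT} with $n=1$. It states that, under uniform connectivity with constant $h^*>0$ and with all weights above $\alpha>0$, the estimates of SE satisfy
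\begin{align*}
(z_j(\ell)-z)^2\le\frac{V(0)}{\alpha}\,\theta^{\lfloor\ell/h^*\rfloor},\quad\forall j\in\Mem(\ell).
\end{align*}
Here $V(0)=\sum_jP_j(q_j/P_j-z)^2$, and $\theta<1$ depends only on $M$, $h^*$, and $\sum_jP_j/\alpha$ and is nondecreasing in $h^*$. The case $h^*=0$ is that of a single permanent member and is trivial.

As noted in \cite{LT}, uniform positive definiteness depends only on $\A$. Take all $P_j=1$, so that the weights $Q_j(k)$ exceed some $\alpha>0$ and sum to $N$. Fix $k$ and $i\in\Mem(k)$. Restart SE at time $k$ with the weights $Q_j(k)$, with estimate $1$ at $i$, and with estimate $0$ elsewhere. The restarted problem has $z>\alpha/N$, $V(0)\le N$, and connectivity constant at most $h^*$. A member that has not heard from $i$ after $B$ steps has estimate $0$, which forces $\alpha^2/N^2\le(N/\alpha)\theta^{\lfloor B/h^*\rfloor}$. This fails for some $B$ independent of $k$ and $i$.

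\section*{Proof of Lemma~\ref{lem:select}}

We first show, by induction on the sweeps, that after Step~1 each name belongs to at most $|S|$ members, and that each address is issued at most $|S|$ times in the sweep.

The bound on names implies the bound on addresses, by induction on the word length. Indeed, $(\nu,w0)$ and $(\nu,w1)$ are only issued together, and each such issue uses up one issue of $(\nu,w)$. As for names, every member named $0$ holds a mark in $S$, since marks stay with a member until it leaves. Any other name is assigned at the end of just one earlier sweep, to members that share a birth address. This completes the induction.

The winners in Step~4 share an address, so there are at most $|S|$ of them. Hence, $1\le|R'|\le|S|$ whenever the procedure returns.

Suppose no full address is issued in a sweep. Then every action of the first phase that has an addressed participant ends with all participants addressed. Since $S\ne\emptyset$, flooding gives every member an address by the end of that phase. Since $R\ne\emptyset$, the poll has a winner. If $\A$ is pairwise, the longest word grows by at most one symbol per round. With $r=T+1$, no address becomes full, and the first sweep succeeds.

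Now let $r=3C+1$, and consider a sweep without winners. A full address has then been issued. Some member knows the largest one, $(\nu,\pi_1\cdots\pi_r)$, at the end of the first phase, and everyone knows it at the end of the second. Step~5 is therefore well defined. For each $j=1,\ldots,r$, the address $(\nu,\pi_1\cdots\pi_j)$ was issued. At that moment, a member without an address, and hence without a name, received the birth address $(\nu,\pi_1\cdots\pi_{j-1}1)$. These $r$ members are distinct, and after Step~5 each of them has left or has a name.

At most $2C$ members join during the sweep, and no named member becomes unnamed. The number of unnamed members thus falls by at least $r-2C=C+1$. By Lemma~\ref{lem:time}(b), at most $(M+C)/(C+1)\le M$ sweeps have no winner.

\section*{Proof of Theorem~\ref{thm:upper}}

In Step~1 of RP, we may regard each winner as exchanging its load for a parcel at the moment of submission. The result is the same when its heir subtracts $u$ and creates the parcel at the end of the poll.

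{\em Correctness.} We maintain a partition of the initial members into possibly empty blocks, one for each current member, anchor, and parcel. The observations in the block sum, respectively, to that member's load, to $a$, and to $u$. Initially, each member's block is itself, and the anchors' blocks are empty.

A departure unites two blocks. Exchanging a load for a mark, or a mark for a load, transfers a block. The only other change is the case $A'=A$ of Step~5. There, Lemma~\ref{lem:select} gives
\begin{align*}
|A|=|A'|\le|U'|\le|A|.
\end{align*}
We may thus match the parcels in $U'$ one-to-one with the anchors and unite the matched blocks. Each anchor's block then sums to $a+u$, as required. Also, $A$ never becomes empty, because $A'\ne\emptyset$.

When RP stops, all loads are zero and there are no parcels. A nonempty sum of positive definite matrices is nonzero, so the members' blocks are empty. Hence, $\sum_i(P_i,q_i)=|A|\,(P,q)$, where $a=(P,q)$. It follows that $P$ is invertible and $P^{-1}q=z$.

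{\em Time.} Let $\Phi$ be $2|A|+|U|$ plus the number of members with nonzero load. Initially $\Phi=3N$, and always $\Phi\ge2$. Arrivals, departures, and Steps~1 and~6 do not increase $\Phi$, while either case of Step~5 lowers it by at least $1$. There are thus at most $3N-2$ complete iterations. Each takes at most $2+4(M+1)$ phases, and the last poll takes one more.

Every member present after that poll acts in the next phase. Otherwise, it would remain a member without hearing from a stayer of that phase's first round. All members have therefore stopped after at most $3N(4M+6)$ phases, which contain finitely many actions.

{\em Memory.} A member stores a fixed number of items of each of the following types. Loads, polled loads, $a$, and $u$ are sums of distinct observations and take $O(n^2(b+\log M))$ bits. Counts of marks and tickets are at most $N$. Sweep numbers are at most $M$ and names at most $Mr$, so these and the addresses take $O(C+\log M)$ bits. The round counter takes $O(\log M+\log T)$ bits. We take as states the register contents within these bounds, and define the update rule arbitrarily on lists that do not arise in $\Class(M,T,C)$.

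\section*{Proof of Lemma~\ref{lem:trace}}

Call the stayer of a split {\em child $0$} and the joiner {\em child $1$}. Their new states depend only on the stayer's old state. Let $g(x,y)$ be the new state of a member in state $x$ after a member in state $y$ merges into it.

A member {\em follows} a binary word $u$ in this way: it splits, its child $u_1$ splits, the child $u_2$ of that split splits, and so on, for $|u|$ splits in all. The child of the $j$th split that is not selected by $u_j$ is a {\em spare}. It is a {\em left} spare if $u_j=1$ and a {\em right} spare if $u_j=0$. The selected child of the last split is the {\em tip}.

Both scripts begin with the owner $X$ splitting twice, which brings in members $Y$ and $Z$. For $u\in\{0,1\}^{s+1}$, let the script $\mathcal{S}(u)$ continue as follows:
\begin{enumerate}
\item $Z$ follows $u$. Each spare merges as soon as it appears, into $X$ if it is left and into $Y$ if it is right.
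\item The tip merges into $Y$.
\item $Y$ merges into $X$.
\end{enumerate}
Let $x(u)$ and $y(u)$ be the states of $X$ and $Y$ just before the last merge. There are more words than states, so $x(u)=x(v)$ for some $u\ne v$. Let $j$ be the first position at which they differ, and name the words so that $u_j=0$ and $v_j=1$. Put $\sigma'=g(x(v),y(v))$. The script $\mathcal{S}(v)$ shows that $\sigma\Rightarrow(\sigma';\omega^0)$ for any $\omega$.

The second script sets some members {\em aside}. The first of them, $W$, remains in the network, and each later one merges into $W$ at once. After the two opening splits, the script runs as follows:
\begin{enumerate}
\item The first $j-1$ splits and their merges are those common to $\mathcal{S}(u)$ and $\mathcal{S}(v)$. The $j$th split is then performed, and both children are kept.
\item Child $0$ follows the rest of $u$. Its left spares merge into $X$. Its right spares and its tip are set aside.
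\item Child $1$ follows the rest of $v$. Its right spares and its tip merge into $Y$. Its left spares are set aside.
\item $Y$ merges into $X$.
\end{enumerate}
If $j=s+1$, each child is its own tip.

The word $u$ has no left spare at position $j$. Hence, before the last merge, $X$ has received the same states in the same order as in $\mathcal{S}(u)$. The word $v$ has no right spare at position $j$, so $Y$ has received the same states in the same order as in $\mathcal{S}(v)$. The owner therefore ends in state
\begin{align*}
g(x(u),y(v))=g(x(v),y(v))=\sigma'.
\end{align*}
The member $W$ exists, because the tip of $u$ is set aside, and it is the only member left behind. Let $\omega$ be its final state.

Each script has at most $2+j+2(s+1-j)\le2s+3$ splits. The members present at any time are among $X$, $Y$, $W$, the waiting child $1$, and the two children of the latest split.

\section*{Proof of Lemma~\ref{lem:copies}}

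The owner splits once, which brings in a member $Z$. Since $2^{s+p}\ge p2^s$, there are $p$ distinct words of length $s+p$ that, when followed by $Z$, give tips in the same state $\tau$. Perform the splits that correspond to the proper prefixes of these words, shorter prefixes first. Whenever a child's word is not a prefix of a chosen word, merge that child into the owner at once. This takes at most $p(s+p)$ splits and involves at most $p+2$ members at a time. It leaves the owner and $p$ members in state $\tau$.

Let $\tau'$ and $\omega$ be given by Lemma~\ref{lem:trace} for $\tau$. Treat the $p$ members one after another. The first $m$ run the script for $\tau\Rightarrow(\tau';\omega^1)$, and the others run the script for $\tau\Rightarrow(\tau';\omega^0)$. After its script, each merges into the owner.

Whatever $m$ is, the owner receives $p$ members in state $\tau'$. Its final state $\sigma'$ is therefore independent of $m$, while exactly $m$ members in state $\omega$ remain. The number of splits is at most
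\begin{align*}
1+p(s+p)+p(2s+3)\le p(3s+p+4),
\end{align*}
and at most $1+(p-1)+6$ members are involved at a time.

\section*{Proof of Theorem~\ref{thm:lower}}

Number the distinct observations $1,\ldots,d$ and call them {\em types}. We describe a sequence for arbitrary multiplicities $m_1,\ldots,m_d\ge1$ with sum at most $N$. The network {\em has profile} $(\sigma_1,\ldots,\sigma_d)$ if its members are exactly the initial ones and all those of type $c$ are in state $\sigma_c$. At time $0$, it has a profile that does not depend on the multiplicities. For each state, fix the states and scripts given by Lemma~\ref{lem:copies} with $p=N$.

{\em Stages.} For types $c,c'$ and an index $i\in\{1,\ldots,N\}$, the stage $(c,c',i)$ acts on a network with a profile as follows. Let $\sigma'$ and $\omega$ be the states fixed for $\sigma_c$, and call member number $\min\{i,m_c\}$ of type $c$ the {\em sender}.
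\begin{enumerate}
\item Each member of type $c$ other than the sender runs, in turn, the script for $\sigma_c\Rightarrow(\sigma';\omega^0)$.
\item The sender runs the script for $\sigma_c\Rightarrow(\sigma';\omega^{m_{c'}})$.
\item One of the members left behind merges into each initial member of type $c'$.
\end{enumerate}
The network then has a profile again. It arises from the old one by first replacing $\sigma_c$ with $\sigma'$ and then replacing $\sigma_{c'}$ with $g(\sigma_{c'},\omega)$, also when $c=c'$. This transformation does not depend on the multiplicities. During the stage, every initial member of type $c'$ hears from the sender, and there are never more than $N+(N+5)\le M$ members.

{\em Periods.} Put
\begin{align*}
J=N^4(3s+N+4),\qquad H=\Bigl\lfloor\frac{T}{4(N+1)}\Bigr\rfloor.
\end{align*}
By \eqref{eq:small}, $T\ge18NJ\ge8(N+1)J$. Hence, $H\ge2J$ and $T<8(N+1)H$. A {\em period} consists of $H$ solitary actions by each initial member, followed by all the stages in a fixed order. The sequence $\A$ is an infinite succession of periods. It is pairwise, and its initial members never leave.

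The profile at the end of each period is the same for all multiplicities. As the set of states is finite, some state occurs in infinitely many of these profiles, and hence at arbitrarily late times for both lists. It remains to check flooding and the number of joiners.

{\em Flooding.} A period contains $dN\sum_cm_c\le N^3$ scripts. It thus has at most $J$ splits and equally many merges, and at most $NH+2J\le(N+1)H$ actions in all. Any member is heard from by an initial member by the end of the current period. During the next period, every initial member is a sender to every type, so all initial members hear from one another. By (F), $\A$ floods in $2(N+1)H\le T/2$ steps. By Lemma~\ref{lem:time}(a), it floods in $T$ rounds.

{\em Joiners.} Let $D_j$ be the largest round number in periods $1,\ldots,j$, with $D_0=D_{-1}=0$. At the end of period $j$, some initial member has counter $D_j$. Its solitary actions give $D_{j+1}\ge D_j+H$. Moreover, everyone has heard from it by the end of period $j+1$. The actions of period $j$ therefore lie in rounds in the interval $(D_{j-2},D_j]$.

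If periods $j<j'$ both meet a given set of $T$ consecutive rounds, it follows that $(j'-j-2)H<T$, and so $j'-j<8N+10$. These rounds thus meet at most $8N+10\le18N$ periods and contain at most $18NJ\le C$ joiners. Hence, $\A\in\Class(M,T,C)$.

\section*{Proof of Proposition~\ref{pro:static}}

For the first bound, let all $M$ agents be initial members. At time $1$, agents $2,\ldots,M-1$ leave in one action whose stayer is agent $1$. At all later times, agents $1$ and $M$ interact. This sequence has no joiners and floods in two rounds.

Let $(P,q)$ be the sum of the first $M-1$ observations. The state of agent~$1$ after time $1$ and the observation of agent $M$ together determine the rest of the execution, and hence $z$. Letting agent $M$ observe $(I,e)$ shows that this state determines $(P+I)^{-1}(q+e)$ for every $e\in\{0,e_1,\ldots,e_n\}$. It therefore determines $(P,q)$.

Put $h=\lfloor2^b/n\rfloor\ge2^{b/2-1}$. Consider observations in which $P_i$ has diagonal entries $2^b$, while its other entries and those of $q_i$ lie in $\{0,\ldots,h\}$. These symmetric matrices are strictly diagonally dominant and thus positive definite. The sum $(P,q)$ takes $((M-1)h+1)^{n(n+1)/2}$ values. Since $(M-1)/2\ge\sqrt{M}$, we obtain $s\ge\frac14n^2(b+\log M)$.

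For the second bound, let a single member observe $(I,0)$ and perform solitary actions forever. It eventually outputs $0$. Its states form an orbit of one map on at most $2^s$ states, so it does so within $2^s-1$ actions. Now suppose $2^s\le T$, and add a second initial member that observes $(I,e_1)$. Let the first member perform $2^s-1$ solitary actions, and let the two interact at all later times. This sequence floods in $T$ rounds. Yet the first member outputs $0$, whereas $z=e_1/2$. This contradicts Definition~\ref{def:solve}.

\section*{Proof of Corollary~\ref{cor:steps}}

For the lower bound, apply Theorem~\ref{thm:lower} with $N=3$ and $C=T=2B$ to the two lists in the proof of Corollary~\ref{cor:approx}. The resulting sequences are pairwise and flood in $B$ steps. A correct algorithm must therefore have $4374(3s+7)>2B$. Since also $s\ge1$, we get $s=\Omega(B)$.

For the upper bound, run RP with $T=2B$ and $r=T+1$. By Lemmas~\ref{lem:time}(a) and~\ref{lem:select}, every call of $\Select$ takes one sweep, so an iteration takes six phases and an address takes $O(B)$ bits. The proof of Theorem~\ref{thm:upper} then gives correctness, the stated memory, and termination within $18NT$ rounds. By Lemma~\ref{lem:time}(a), these rounds are complete by time $36NB(B+1)$.

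\end{document}
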